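# Spectral Embedding of k-Cliques from a Greedy Net

Claude

*Autonomous unpublished manuscript*

**Abstract**

Awasthi, Charikar, Krishnaswamy and Sinop gave an $O(k)$ approximation for spectrally embedding a disjoint union of $k$ normalized cliques into a graph. Their proof rests on a constant factor approximation algorithm for $k$-means, used as a black box. We give a short proof with no such black box. We pick $k$ well separated points of the resistive embedding by a greedy scan and output their Voronoi cells. The objective depends only on the cells, so the chosen points never have to be shown to be good centers. The analysis then reduces to one counting step and the triangle inequality. It uses no convex program, duality, randomness or local search.

## 1 Introduction

A standard way to partition a graph is to map its vertices to Euclidean space using a few Laplacian eigenvectors and cluster the resulting points. Awasthi, Charikar, Krishnaswamy and Sinop [4] identified an objective for which this method has a worst case guarantee. In this paper we ask how little is needed to prove that guarantee.

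Formally, the input is a graph with Laplacian $L$ and an integer $k$. For a partition $\Gamma$ of the vertices into $k$ parts, let $K_\Gamma$ be the Laplacian obtained by placing a normalized clique on each part. The *spectral embedding problem* is to choose $\Gamma$ so that $L\succeq\lambda K_\Gamma$ with $\lambda$ as large as possible. Informally, every function that varies slowly along the edges should be nearly constant on each part.

The main theorem of [4] (Theorem 4.1 there; see also Theorem 3.3) is a polynomial time $O(k)$ approximation for this problem. Its proof has an easy half and a hard half. The easy half reduces the problem to $k$-means on a truncated resistive embedding. We keep this reduction and prove it in a few lines (Section 3.1). The hard half is to find a clustering of nearly optimal cost with *exactly* $k$ parts, and [4] imports it from the literature.

We replace the hard half by a direct construction (Section 3.2). We give each point a radius reflecting the density around it and select $k$ points whose balls are far apart. In the analysis (Section 4), whenever a selected point has an optimal center nearby, we move it onto that center. The algorithm cannot make this move, and it does not need to: the balls are so far apart that the old Voronoi cells remain good for the new centers. The optimal clusters left unserved are exactly as numerous as the balls with no optimal center nearby, and each such ball pays for one such cluster.

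### 1.1 Related Work

Two proofs of the $O(k)$ bound appear in [4]. One rounds a semidefinite program using a smoothing step and the primal-dual algorithm of Jain and Vazirani [10]. The other applies an arbitrary constant factor $k$-means algorithm directly to the embedding. Projecting and then approximating $k$-means is also the approach of Kumar and Kannan [12] and Awasthi and Sheffet [5]. Sinop [15] avoids $k$-means for the related problem of rounding a subspace, with a more involved algorithm and a guarantee of a different form. We treat only the approximation theorem of [4], and not its statements about the semidefinite relaxation.

The shortest complete proof we can assemble from earlier work combines the second route with local search [3, 11], as analyzed by Gupta and Tangwongsan [9]. That argument restricts the centers to data points, designs a two-to-one system of test swaps, and reroutes the clients of each closed center. It then solves an inequality with the unknown cost on both sides, and passes to approximate local optima to obtain polynomial time. None of these steps occurs here. The price is a much larger constant in the $O(k)$, which we have not optimized. For small constants in $k$-means, see [1] and the references there.

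### 1.2 Greedy nets and k-means

Our ingredients come from facility location. The radii and the scan are due to Mettu and Plaxton [13], and a similar scan was used for weighted $k$-center by Plesník [14]. The squared form of the radii appears in Cohen-Addad, Kuhn and Parsaeian [7], inside a primal-dual algorithm. Bădoiu, Czumaj, Indyk and Sohler [6] related the sum of the radii to the optimal cost. Searching for two solutions whose sizes straddle $k$, and keeping the centers of the larger that are close to the smaller, is an idea of Jain and Vazirani [10]. Balancing wasted centers against unserved clusters is familiar from [2, 3].

Mettu and Plaxton also gave a greedy algorithm with exactly $k$ centers, later simplified by Dupré la Tour and Saulpic [8]. It locates each center accurately by descending through a sequence of smaller and smaller balls. Our contribution is Lemma 4.2, which shows that this accuracy is unnecessary when the output is a partition: *any* $k$ points that pack and cover at a single scale will do. We have not found this statement in earlier work.

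## 2 Preliminaries

### 2.1 Graphs

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $x_+=\max(x,0)$. The notation $A\succeq B$ means that $A-B$ is positive semidefinite.

Let $G$ be a graph on $V=[n]$ with nonnegative edge weights and Laplacian $L$. We assume that $2\le k<n$, since for $k=1$ and $k=n$ there is only one partition. As in [4], we take $G$ to be connected. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$, with orthonormal eigenvectors $q_1,\dots,q_n$. The vector $q_1$ is constant. Disconnected graphs and finite precision are handled in Appendix A.

### 2.2 Partitions

A *$k$-partition* $\Gamma$ divides $V$ into $k$ nonempty parts. The matrix $K_\Gamma$ subtracts from a vector its mean on each part. It is an orthogonal projection, so $f^TK_\Gamma f=\|K_\Gamma f\|^2$. We let $\lambda_{\mathsf{OPT}}>0$ be the largest $\lambda$ such that $L\succeq\lambda K_\Gamma$ for some $k$-partition, and $\Gamma_{\mathsf{OPT}}$ a partition attaining it.

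**The k-means Cost.** Given points $y_1,\dots,y_n$ and a nonempty set $C\subseteq V$ whose points have mean $\mu_C$, define
$$\mathrm{cost}(C)\stackrel{\text{def}}{=}\sum_{i\in C}\|y_i-\mu_C\|^2=\min_z\sum_{i\in C}\|y_i-z\|^2=\frac1{2|C|}\sum_{i\in C}\sum_{j\in C}\|y_i-y_j\|^2. \tag{1}$$
Let $\mathrm{cost}(\Gamma)=\sum_{C\in\Gamma}\mathrm{cost}(C)$. If $Y$ is the matrix with rows $y_i$, then $\mathrm{cost}(\Gamma)=\|K_\Gamma Y\|_{\mathrm F}^2$.

## 3 Spectral Embedding of k-Cliques

From now on, the points are given by the truncated resistive embedding of [4]:
$$y_i\stackrel{\text{def}}{=}\Big(\frac{q_2(i)}{\sqrt{\lambda_2}},\dots,\frac{q_k(i)}{\sqrt{\lambda_k}}\Big),\qquad\text{so that}\qquad \mathrm{cost}(\Gamma)=\sum_{j=2}^k\frac{\|K_\Gamma q_j\|^2}{\lambda_j}. \tag{2}$$

### 3.1 Necessary and Sufficient Conditions

The following lemma is the reduction of [4], with a direct proof.

**Lemma 3.1.** *(a) Every $k$-partition $\Gamma$ satisfies $L\succeq\big(\mathrm{cost}(\Gamma)+1/\lambda_{k+1}\big)^{-1}K_\Gamma$.*

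*(b) We have $\mathrm{cost}(\Gamma_{\mathsf{OPT}})\le(k-1)/\lambda_{\mathsf{OPT}}$ and $\lambda_{k+1}\ge\lambda_{\mathsf{OPT}}$.*

*Proof.* (a) Write any vector as $f=\sum_{j\le k}a_jq_j+h$, with $h$ orthogonal to $q_1,\dots,q_k$. Since $K_\Gamma q_1=0$, we have $\|K_\Gamma f\|\le\sum_{j=2}^k|a_j|\,\|K_\Gamma q_j\|+\|h\|$. By Cauchy–Schwarz and (2),
$$\|K_\Gamma f\|^2\le\Big(\mathrm{cost}(\Gamma)+\frac1{\lambda_{k+1}}\Big)\Big(\sum_{j=2}^k\lambda_ja_j^2+\lambda_{k+1}\|h\|^2\Big).$$
The last factor is at most $f^TLf$.

(b) Testing $L\succeq\lambda_{\mathsf{OPT}}K_{\Gamma_{\mathsf{OPT}}}$ on $q_j$ bounds each term of the sum in (2) by $1/\lambda_{\mathsf{OPT}}$. The span of $q_1,\dots,q_{k+1}$ contains a unit vector $f$ with mean zero on all $k$ parts of $\Gamma_{\mathsf{OPT}}$. Testing on $f$ gives $\lambda_{\mathsf{OPT}}\le f^TLf\le\lambda_{k+1}$. □

### 3.2 Main Algorithm

For a *scale* $F>0$, the *radius* $r_i=r_i(F)$ of point $i$ is the positive solution of
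$$\sum_{j\in V}\big(r_i^2-\|y_i-y_j\|^2\big)_+=F. \tag{3}$$
The left side is continuous, strictly increasing and piecewise linear in $r_i^2$, so the solution is unique and easy to compute. Note that $F/n\le r_i^2\le F$.

The *net* $N(F)\subseteq V$ is built by one scan of the points in nondecreasing order of radius. If some point $s$ already kept has $\|y_i-y_s\|\le8r_i$, we discard $i$ and call one such $s$ its *$F$-leader*. Otherwise we keep $i$, and it is its own $F$-leader. In both cases the leader of $i$ is within distance $8r_i$ and has radius at most $r_i$.

**Input.** The Laplacian $L$ and the number of parts $k$.

**Output.** A $k$-partition $\Gamma$ and a number $\lambda$ with $L\succeq\lambda K_\Gamma$.

1. *(Embedding)* Compute the points (2) and their diameter $\Delta$.
2. *(Scale)* Set $F\leftarrow n\Delta^2$. While $|N(F)|<k$, set $F\leftarrow F/4$.
3. *(Selection)* Let $S$ be any $k$ elements of $N(F)$ that include the $F$-leader of every element of $N(4F)$.
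4. *(Voronoi Cells)* Assign each point to a nearest point of $S$. Output the resulting partition $\Gamma$ and $\lambda=(\mathrm{cost}(\Gamma)+1/\lambda_{k+1})^{-1}$.

These steps are well defined. Initially all radii are at least $\Delta$, so the net has one element. The matrix $[\,q_1\ Y\,]$ has rank $k$, so there are at least $k$ distinct points. Let $\delta$ be their least nonzero distance. Once $64F<\delta^2$, every point coincides with its leader, and hence $|N(F)|\ge k$. Step 2 therefore ends after $O(\log(n\Delta/\delta))$ scans, with
$$|N(4F)|<k\le|N(F)|.$$
This is what Step 3 requires. The points of $S$ are distinct, so all $k$ cells are nonempty.

## 4 The O(k)-Approximation

We now prove the main theorem of [4].

**Theorem 4.1.** *The spectral embedding problem has a deterministic polynomial time $O(k)$ approximation. Specifically, for an absolute constant $\alpha$, the algorithm of Section 3.2 outputs $\Gamma$ and $\lambda$ with $L\succeq\lambda K_\Gamma$ and $\lambda\ge\lambda_{\mathsf{OPT}}/(\alpha k)$.*

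The theorem follows from a lemma that holds for arbitrary points in Euclidean space.

**Lemma 4.2.** *Fix a scale $F$. Suppose that $S\subseteq V$ has $k$ elements and satisfies:*

- *(Packing) $\|y_s-y_{s'}\|>8\max(r_s,r_{s'})$ for all distinct $s,s'\in S$.*
- *(Covering) For every $i\in V$, some $s\in S$ has $\|y_i-y_s\|\le32r_i$ and $r_s\le2r_i$.*

*Then the Voronoi partition $\Gamma$ of $S$ satisfies $\mathrm{cost}(\Gamma)\le\alpha\,\mathrm{cost}(\Gamma^*)$ for every $k$-partition $\Gamma^*$, where $\alpha=27\cdot36^2$.*

*Proof.* For each $s\in S$, if some cluster $C\in\Gamma^*$ has $\|\mu_C-y_s\|\le2r_s$, match $s$ to one such cluster and put $z_s=\mu_C$. Otherwise put $z_s=y_s$. By packing, no cluster is matched twice. Since $|S|=|\Gamma^*|$, the number $t$ of unmatched elements of $S$ equals the number of unmatched clusters.

*Each unmatched element of $S$ costs $\Gamma^*$ at least $F$.* Let $s$ be unmatched. By (3), at least $F/r_s^2$ points lie within distance $r_s$ of $y_s$. Each of them is at distance at least $r_s$ from every mean $\mu_C$, so together they contribute at least $F$ to $\mathrm{cost}(\Gamma^*)$. These balls are disjoint by packing, so
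$$tF\le\mathrm{cost}(\Gamma^*). \tag{4}$$

*This pays for the unmatched clusters.* Let $d_i=\min_{s\in S}\|y_i-z_s\|$. A matched cluster $C$ has $\sum_{i\in C}d_i^2\le\mathrm{cost}(C)$, because $\mu_C$ is one of the $z_s$. For $i$ in an unmatched cluster $C$, covering gives $d_i\le32r_i+2r_s\le36r_i$. Moreover, (3) gives $|C|\,r_i^2\le F+\sum_{j\in C}\|y_i-y_j\|^2$. Averaging this over $i\in C$ and using (1), we get
$$\sum_{i\in C}r_i^2\le F+2\,\mathrm{cost}(C).$$
Summing over all clusters and applying (4),
$$\sum_{i\in V}d_i^2\le36^2\big(tF+2\,\mathrm{cost}(\Gamma^*)\big)\le3\cdot36^2\,\mathrm{cost}(\Gamma^*). \tag{5}$$

*The old cells are good for the new centers.* Let $i$ lie in the cell of $s$. Take any other $s'\in S$ and let $D=\|y_i-y_{s'}\|$. Then $\|y_i-y_s\|\le D$, so $\|y_s-y_{s'}\|\le2D$. By packing, $r_s,r_{s'}\le D/4$, so each of these two centers has moved by at most $D/2$. Hence
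$$\|y_i-z_s\|\le\tfrac32D\le3\|y_i-z_{s'}\|.$$
It follows that $\|y_i-z_s\|\le3d_i$. Using $z_s$ as the center of the cell of $s$ in (1), we get $\mathrm{cost}(\Gamma)\le9\sum_id_i^2$. The lemma now follows from (5). □

*Proof of Theorem 4.1.* We check that the set $S$ of Step 3 satisfies the hypotheses of Lemma 4.2. Packing holds throughout $N(F)$: of any two kept points, the later has the larger radius and was not discarded.

For covering, let $r_i'=r_i(4F)$. Doubling $r_i$ multiplies the left side of (3) by at least four, so $r_i\le r_i'\le2r_i$. Given $i$, let $p$ be its $4F$-leader and let $s\in S$ be the $F$-leader of $p$. Then
$$r_s\le r_p\le r_p'\le r_i'\le2r_i\qquad\text{and}\qquad\|y_i-y_s\|\le8r_i'+8r_p\le32r_i.$$

Lemma 3.1(a) gives $L\succeq\lambda K_\Gamma$. By Lemma 4.2 with $\Gamma^*=\Gamma_{\mathsf{OPT}}$ and Lemma 3.1(b),
$$\frac1\lambda=\mathrm{cost}(\Gamma)+\frac1{\lambda_{k+1}}\le\frac{\alpha(k-1)+1}{\lambda_{\mathsf{OPT}}}\le\frac{\alpha k}{\lambda_{\mathsf{OPT}}}.$$
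The algorithm performs one eigendecomposition and $O(\log(n\Delta/\delta))$ scans. After the routine rounding described in Appendix A, this takes polynomial time. □

## 5 Conclusions

The $O(k)$ approximation for spectrally embedding $k$ cliques needs only a packing and covering by $k$ balls in the resistive embedding. The recovery result for well separated graphs in [4, Section 6] uses nothing about the algorithm beyond this guarantee, so it applies to our partition as well. The dependence on $k$ enters only in Lemma 3.1(b), where the errors of $k-1$ eigenvectors are added. It would be interesting to know whether a different rule for assigning points to centers can avoid this loss.

## A Finite Precision and Disconnected Graphs

**Finite precision.** For rational edge weights, standard eigenvector computation gives, in polynomial time, a rational matrix $\tilde Y$ with $\|\tilde Y-Y\|_{\mathrm F}<\lambda_n^{-1/2}$. We construct the partition from the rows of $\tilde Y$.

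The columns of $Y$ are orthogonal to $q_1$, and its singular values are at least $\lambda_n^{-1/2}$. So $[\,q_1\ \tilde Y\,]$ still has rank $k$, and Step 2 still terminates. Now $\log(\Delta/\delta)$ is polynomial in the input length. All squared distances and squared radii are rationals of polynomial length, so every comparison can be made exactly.

For every partition, rounding changes $\sqrt{\mathrm{cost}(\Gamma)}=\|K_\Gamma Y\|_{\mathrm F}$ by less than $\lambda_n^{-1/2}\le\lambda_{\mathsf{OPT}}^{-1/2}$. The true cost of the output is therefore at most
$$\frac{\big(\sqrt\alpha\,(\sqrt{k-1}+1)+1\big)^2}{\lambda_{\mathsf{OPT}}}=\frac{O(k)}{\lambda_{\mathsf{OPT}}}.$$
We report $\lambda$ rounded down by at most a factor of two. Only the constant in Theorem 4.1 changes.

**Disconnected graphs.** If a part meets two components, testing on the indicator vector of one of them shows that the partition has value zero. Thus there is nothing to prove when $G$ has more than $k$ components. Otherwise an optimal partition refines the components, and its value is the minimum of its values on them. (A component split into singletons has value $+\infty$.)

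Solve each component for every feasible number of parts up to $k$. Then use dynamic programming to choose numbers summing to $k$ that maximize the least reported $\lambda$. The numbers used by $\Gamma_{\mathsf{OPT}}$ are among the choices, so the result is again an $O(k)$ approximation.
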